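\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\id}{\mathrm{Id}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\fix}{\operatorname{fix}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\conv}{\operatorname{conv}}

\title{\bf Envelope Functions: Universality and Sharp Dimension Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Giselsson and F\"alt analyzed an envelope function for compositions of two nonexpansive gradients, the first of which is affine. This structure comes from splitting methods for optimization, and it looks much more special than nonexpansiveness. We ask which nonexpansive operators on $\reals^n$ can be given this structure if auxiliary variables are allowed.

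We show that all of them can, with $2n$ variables in total. For $n\geq 2$ this number is sharp in a strong sense: with $2n-1$ variables, a generic nonexpansive operator is not even a limit of compositions of nonexpansive gradients, however many factors are used. Compositions of $m$ proximal operators reproduce all $\lambda$-contractions exactly when $\lambda\leq\cos^m(\pi/m)$. For projections onto convex sets, the dimension threshold is $2n+1$, and half-spaces suffice. It follows that ReLU networks with weights of spectral norm at most one approximate all nonexpansive operators, and that the least width for which they do so is $2n+1$.
\end{abstract}

\section{Introduction}

An envelope function turns a fixed-point problem into the search for a stationary point of a smooth function. Envelopes were constructed for forward-backward splitting in \cite{PSB_fb} and for Douglas-Rachford splitting in \cite{PSB_dr}. Giselsson and F\"alt \cite{GF} identified what these constructions share. In each of them the operator is a composition $S_2S_1$ of two nonexpansive gradients. When $S_1$ is affine they obtain quadratic bounds on the envelope, and they use the framework to give an envelope for generalized alternating projections (GAP).

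Envelopes have since been used for nonconvex Douglas-Rachford splitting and ADMM \cite{TP} and constructed for three operator splitting \cite{LY}. The properties that a composition inherits from its factors are studied in \cite{GM}, and operations that preserve the class of proximal operators in \cite{Combettes}. All these works start from given factors. We go in the other direction and start from an arbitrary nonexpansive operator $T$ on $\reals^n$. Is $T$ the restriction, to an invariant subspace, of a composition of nonexpansive gradients on some $\reals^N$? If so, how large must $N$ be?

The first question has a short answer. For $N=2n$, two factors are always enough, and the first can be taken to be the operator that swaps two blocks of variables. Every nonexpansive operator therefore has a smooth convex-concave envelope, and every averaged iteration is an instance of Douglas-Rachford splitting for a convex optimization problem. The construction uses the Fitzpatrick function \cite{Fitzpatrick}. The idea that a monotone operator becomes variational when the variables are doubled is due to Krauss \cite{Krauss} and Fitzpatrick; see also \cite{Ghoussoub}.

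Our main result answers the second question. If $n\geq2$, no dimension below $2n$ works. This remains true if we allow any number of nonlinear factors, add affine operators and resolvents of monotone operators to the admissible factors, and ask only for approximation. The closest earlier result comes from work on the Kneser-Poulsen conjecture. Any contraction of a finite set in $\reals^n$ can be carried out by a continuous motion in $\reals^{2n}$ along which no distance grows \cite{Alexander,BezdekConnelly}. Belk and Connelly \cite{BelkConnelly} and Cheng, Tan, and Zheng \cite{CTZ} showed, using a simplex with flaps, that $\reals^{2n-1}$ is not enough. This does not settle our question, since a gradient can jump between configurations that no such motion connects. Indeed, their example is the reflection operator of a simplex, which is a single nonexpansive gradient on $\reals^n$. We twist their example by a skew-adjoint operator, show that their rigidity argument survives the twist, and prove that no gradient can then make the jump.

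We also treat the two subclasses that are most common in splitting methods. For proximal operators the threshold is again $2n$, and we determine the exact contraction factor that $m$ of them can guarantee. For projections onto convex sets the threshold is $2n+1$. In that dimension, the relaxed projections onto half-spaces of \cite{Agmon,Motzkin} already approximate every nonexpansive operator on $\reals^n$. The linear counterpart, in which a linear contraction is written as a product of orthogonal projections, is studied in \cite{Oikhberg}.

The last result applies to neural networks with nonexpansive layers. Anil, Lucas, and Grosse \cite{Anil} proved universal approximation of scalar Lipschitz functions by sorting networks with $\infty$-norm constraints on the hidden weights, and asked whether this also holds with spectral norm constraints. Obstructions to exact representation by norm-constrained ReLU networks are given in \cite{Anil,Neumayer}, and density results for scalar-valued residual networks in \cite{Murari}. We obtain universality under spectral norm constraints, for vector-valued functions and for both activations. For ReLU we also find the least width. We are not aware of earlier proofs of these statements.

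To summarize, we show that i) every nonexpansive operator on $\reals^n$ has an envelope on $\reals^{2n}$, ii) the dimension $2n$ cannot be reduced by using more factors or by approximating, iii) $m$ proximal operators reproduce all $\lambda$-contractions if and only if $\lambda\leq\cos^m(\pi/m)$, and iv) projections need exactly one more dimension than general gradients.

\section{Preliminaries}

\subsection{Notation}

All spaces carry the Euclidean inner product. We write $\id$ for the identity, $L^*$ for the adjoint of a linear operator $L$, and $\fix T$ for the fixed-point set of $T$. For a nonempty closed convex set $C$, the indicator function, distance function, and projection are $\iota_C$, $\dist_C$, and $\Pi_C$. The relaxed projection is $P_C^\alpha=(1-\alpha)\id+\alpha\Pi_C$ and the reflection is $R_C=2\Pi_C-\id$. For a proper closed convex function $g$, the proximal operator is $\prox_g$, and $R_g=2\prox_g-\id$. Throughout, $N\geq n$, and $E:\reals^n\to\reals^N$ is the embedding $Ex=(x,0)$.

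\subsection{Background}

We refer to \cite{BC} for the convex analysis used below.

\subsubsection{Operator Properties}

\begin{definition}[Operator classes]
An operator $G$ is \emph{nonexpansive} if it is 1-Lipschitz continuous. It is \emph{firmly nonexpansive} if $\langle Gz-Gz',z-z'\rangle\geq\|Gz-Gz'\|^2$ for all $z,z'$. It is a \emph{gradient} if $G=\nabla f$ for a differentiable function $f$, which need not be convex.
\end{definition}

\begin{remark}
The operator $\prox_g$ is a firmly nonexpansive gradient, and $y=\prox_gz$ if and only if $z-y\in\partial g(y)$. The operators $R_g$ and $P_C^\alpha$, $\alpha\in(0,2]$, are nonexpansive gradients. If $A$ is maximally monotone, its reflected resolvent $2(\id+A)^{-1}-\id$ is nonexpansive and maps $x+u$ to $x-u$ whenever $u\in Ax$.
\end{remark}

We use three more standard facts. A distance-preserving map from a subset of $\reals^n$ with nonempty interior into $\reals^N$ has the form $x\mapsto Ux+b$ with $U^*U=\id$. A locally uniform limit of continuous gradients is a gradient. A nonexpansive map on a subset of $\reals^n$ has a nonexpansive extension to $\reals^n$ \cite{Kirszbraun}.

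\subsubsection{Liftings}

\begin{definition}[Lifting]
An operator $S$ on $\reals^N$ is a \emph{lifting} of an operator $T$ on $\reals^n$ if $SE=ET$.
\end{definition}

\begin{definition}[Universality]
A class of nonexpansive operators on $\reals^N$ is \emph{universal for $\reals^n$} if, for every nonexpansive $T:\reals^n\to\reals^n$, there are finite compositions $S^{(l)}$ of operators from the class such that $S^{(l)}Ex\to ETx$ for all $x\in\reals^n$.
\end{definition}

\begin{remark}\label{rem:limits}
For nonexpansive maps, pointwise convergence is the same as uniform convergence on bounded sets, and it is preserved by composition. It is therefore enough to approximate on finite sets, and each factor may itself be a limit of compositions.
\end{remark}

\section{Lifted Envelope Functions}

The analysis in \cite{GF} applies to operators of the following form.

\begin{assumption}\label{ass:GF}
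The operator $S$ on $\reals^N$ is given by $S=S_2S_1$, where:
\begin{enumerate}[(i)]
\item $S_1z=Pz+q$, with $P$ linear, self-adjoint, and nonexpansive;
\item $S_2=\nabla f_2$ is a nonexpansive gradient.
\end{enumerate}
\end{assumption}

The envelope of $S$ and its gradient are
\begin{align}\label{eq:env}
F(z)=\tfrac12\langle Pz,z\rangle-f_2(S_1z),\qquad \nabla F(z)=P(z-Sz).
\end{align}
If $S$ is a lifting of $T$, we call $F$ a \emph{lifted envelope} of $T$.

\subsection{Existence and Basic Properties}

Given a nonexpansive $T:\reals^n\to\reals^n$, let $D=\{(x,x):x\in\reals^n\}$ and
\begin{align}\label{eq:g}
g(y_1,y_2)=\sup_{x\in\reals^n}\left\{\tfrac12\langle x,y_2\rangle-\tfrac12\langle Tx,y_1\rangle-\tfrac18\|x\|^2+\tfrac18\|Tx\|^2\right\}.
\end{align}
Note that $R_D(x,y)=(y,x)$. Up to scaling and a linear change of variables, $g$ is the Fitzpatrick function of the monotone operator whose reflected resolvent is $T$.

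\begin{theorem}\label{thm:lift}
Let $T:\reals^n\to\reals^n$ be nonexpansive. Then $g$ is proper closed and convex, and $S=R_gR_D$ is a lifting of $T$ to $\reals^{2n}$ that satisfies Assumption~\ref{ass:GF}. Its envelope $F$ has the following properties:
\begin{enumerate}[(i)]
\item The set of stationary points of $F$ is $\fix S$, and
$\fix T\times\{0\}\subseteq\fix S\subseteq\fix T\times\reals^n$.
\item $\nabla F$ is 2-Lipschitz continuous, and $F$ is convex along $D$ and concave along $D^\perp$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $z_x=(0,x)$ and $y_x=\frac12(Tx,x)$. The expression $\langle z_x,y_{x'}\rangle=\frac12\langle x,x'\rangle$ is symmetric in $x$ and $x'$, and
\[
\langle y_x-y_{x'},z_x-z_{x'}\rangle-\|y_x-y_{x'}\|^2=\tfrac14\left(\|x-x'\|^2-\|Tx-Tx'\|^2\right)\geq0.
\]
So Lemma~\ref{lem:interp} in Appendix~\ref{app:lemmas} applies, and the function it produces is \eqref{eq:g}. Hence $\prox_gz_x=y_x$ and $S(x,0)=R_g(0,x)=(Tx,0)$.

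Since $P=R_D$ is invertible, \eqref{eq:env} shows that the stationary points form $\fix S$. The first inclusion in (i) follows from $SE=ET$. If $S(x,y)=(x,y)$, then
\[
\|Tx-x\|^2+\|y\|^2=\|S(x,0)-S(x,y)\|^2\leq\|y\|^2,
\]
which gives the second. The Lipschitz constant in (ii) follows from \eqref{eq:env}. So does the fact that $\langle\nabla F(z+d)-\nabla F(z),d\rangle$ differs from $\langle Pd,d\rangle$ by at most $\|d\|^2$. Since $P=\id$ on $D$ and $P=-\id$ on $D^\perp$, this proves (ii).
\end{proof}

\subsection{Sharpness of the Dimension}

On $\reals$, every continuous operator is a gradient, so we let $n\geq2$. Choose unit vectors $\nu_0,\dots,\nu_n\in\reals^n$ with $\langle\nu_i,\nu_j\rangle=-1/n$ for $i\neq j$. They sum to zero and are the outer normals of the regular simplex
\[
\Delta=\{x:\langle\nu_i,x\rangle\leq1\text{ for all }i\}.
\]
Its vertices are $a_j=-n\nu_j$. The facet $\Delta_i$ with normal $\nu_i$ has the vertices $a_j$, $j\neq i$, and the centroid $\nu_i$. Let $\Gamma\subset\reals^n\times\reals^n$ be the union of the following $n$-dimensional polytopes, which we call \emph{cells}:
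\begin{align*}
&\text{the \emph{core}} && \Delta\times\{0\},\\
&\text{the \emph{flaps}} && \Delta_i\times\{t\nu_i:0\leq t\leq\tfrac14\}, && i=0,\dots,n,\\
&\text{the \emph{corners}} && \{a_j\}\times\conv\left(\{0\}\cup\{\tfrac14\nu_i:i\neq j\}\right), && j=0,\dots,n.
\end{align*}
For a linear operator $K=-K^*$ on $\reals^n$, let $J_\pm(x,v)=x\pm(Kx+v)$. The linear map $(J_+,J_-)$ is injective on $\reals^{2n}$, and
\begin{align}\label{eq:J}
\|J_+(x,v)\|^2-\|J_-(x,v)\|^2=4\langle x,v\rangle.
\end{align}

\begin{assumption}\label{ass:test}
We have $n\geq2$ and $K=-K^*$. The operator $T:\reals^n\to\reals^n$ is nonexpansive and satisfies $TJ_+\gamma=J_-\gamma$ for all $\gamma\in\Gamma$.
\end{assumption}

\begin{remark}\label{rem:examples}
Every $(x,v)\in\Gamma$ satisfies $v\in\partial\iota_\Delta(x)$ and $\|v\|\leq\frac14$. The assumption therefore holds for the reflected resolvents of the maximally monotone operators $K+\partial\iota_\Delta$ and $K+\frac14\partial\dist_\Delta$. The first of these describes the equilibria of a symmetric zero-sum game. For $n=2$ and $K\neq0$, that game is rock-paper-scissors. For $K=0$, we get the simplex with flaps of \cite{BelkConnelly,CTZ}.
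\end{remark}

Fix a closed ball $B\subset\reals^n$ that is centered at the origin, has radius at least 3, and contains $J_+(\Gamma)$. We compare an operator $S$ on $\reals^N$ with $T$ by
\[
\err(S,T)=\sup_{p,p'\in B}\big|\,\|SEp-SEp'\|-\|Tp-Tp'\|\,\big|.
\]
This quantity is at most $2\sup_{p\in B}\|SEp-ETp\|$.

\begin{theorem}\label{thm:lower}
Suppose that Assumption~\ref{ass:test} holds with $K\neq0$ and that $N<2n$. Then there is an $\epsilon>0$ such that $\err(S,T)\geq\epsilon$ for every finite composition $S$ of nonexpansive operators on $\reals^N$, each of which is a gradient, affine, or firmly nonexpansive.
\end{theorem}

The proof is given in Appendix~\ref{app:lower}. The constant $\epsilon$ does not depend on the number of factors. The obstruction thus persists near $T$, and in particular it applies to some smooth strict contractions. Together with Theorem~\ref{thm:lift}, we get the following.

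\begin{corollary}
For $n\geq2$, the nonexpansive gradients on $\reals^N$ are universal for $\reals^n$ if and only if $N\geq2n$.
\end{corollary}

Below the threshold, failure is typical.

\begin{corollary}
Let $n\geq2$ and $N<2n$. Consider the nonexpansive maps $T_0$ from the unit ball of $\reals^n$ to $\reals^n$, with the uniform metric. Those for which $ET_0$ is a uniform limit of maps $SE$, with $S$ as in Theorem~\ref{thm:lower}, form a closed and nowhere dense set.
\end{corollary}

\begin{proof}
The set is clearly closed. Take any $T_0$ and $\eta\in(0,1)$. Let $T$ be as in Theorem~\ref{thm:lower}, note that $T0=0$, and choose $\sigma>0$ so that $\sigma B$ has radius $\eta^2/2$. Define
\[
T'x=\begin{cases}T_00+(1-\eta)(T_0x-T_00)&\text{if }\eta\leq\|x\|\leq1,\\ T_00+\sigma T(x/\sigma)&\text{if }x\in\sigma B.\end{cases}
\]
For $x$ in the first region and $x'$ in the second,
\[
\|T'x-T'x'\|\leq(1-\eta)\|x\|+\eta^2/2\leq\|x\|-\eta^2/2\leq\|x-x'\|.
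\]
So $T'$ has a nonexpansive extension to the unit ball, and this extension is within $3\eta$ of $T_0$. If $S^{(l)}E\to ET'$ uniformly, the operators $\sigma^{-1}S^{(l)}(\sigma\,\cdot)$ would contradict Theorem~\ref{thm:lower}.
\end{proof}

The saddle shape in Theorem~\ref{thm:lift} cannot be removed by adding more variables.

\begin{proposition}
Suppose that Assumption~\ref{ass:test} holds with $K\neq0$. Let $S$ be a lifting of $T$, in any dimension, that satisfies Assumption~\ref{ass:GF}. Then both $1$ and $-1$ are eigenvalues of $P$ of multiplicity at least $n$, and $F$ is neither convex nor concave.
\end{proposition}

\begin{proof}
Let $M=E^*PE$. By \eqref{eq:env}, $F\circ E$ has gradient $M(\id-T)$. So $MT$ is a gradient, and Lemma~\ref{lem:nograd} gives $M=0$. For $p,p'$ in $(\id+K)\Delta$, which has nonempty interior, we have $\|p-p'\|=\|Tp-Tp'\|\leq\|PE(p-p')\|$. Hence $PE$ is an isometry, and $P^2E=E$ since $\id-P^2$ is positive semidefinite. The vectors $Ex\pm PEx$ are then eigenvectors for $\pm1$, and they have norm $\sqrt2\|x\|$ since $M=0$.

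Further, $F$ is constant on the range of $E$, which contains the stationary point $0$. If $F$ were convex or concave, all points of this range would be stationary. This would give $PE(\id-T)=0$, which is false since $T\neq\id$.
\end{proof}

\begin{remark}
Preconditioning does not lower the threshold. Suppose that $T$ satisfies Assumption~\ref{ass:test} and that $S^{(l)}\tilde E\to\tilde ET$ for nonexpansive $S^{(l)}$ and some injective linear $\tilde E$. Then $T$ is nonexpansive in the norm defined by $H=\tilde E^*\tilde E$. On the image of each cell, $T$ is affine with an orthogonal linear part $Q$. The operator $H-Q^*HQ$ is positive semidefinite with zero trace, so it vanishes. On flap $i$, this gives $\langle H(x+Kx),\nu_i\rangle=-\langle H(x-Kx),\nu_i\rangle$ for $x\perp\nu_i$. So every $\nu_i$ is an eigenvector of $H$. By Lemma~\ref{lem:scalar}, $\tilde E$ equals $E$ up to scaling and an orthogonal change of variables.
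\end{remark}

\subsection{Relation to Averaged Operator Iteration}

Douglas-Rachford splitting with unit step size for the convex problem
\[
\text{minimize }\ \iota_D(y)+g(y)
\]
is the iteration $z^{k+1}=(1-\alpha)z^k+\alpha R_gR_Dz^k$. By Theorem~\ref{thm:lift}, the starting point $z^0=(x^0,0)$ gives $z^k=(x^k,0)$, where
\[
x^{k+1}=(1-\alpha)x^k+\alpha Tx^k.
\]
The two sequences have the same residuals and, by part (i) of the theorem, the same distances to their fixed-point sets. This also holds for anchored and inertial versions of the iteration. So any dimension-free bound on these quantities that is valid for Douglas-Rachford splitting on all convex optimization problems is valid for all nonexpansive operators.

\section{The Proximal Case}

The factors in Theorem~\ref{thm:lift} are reflections. We now require every factor to be a proximal operator. A fixed number of such factors cannot reproduce all nonexpansive operators, and the next result gives the exact loss. The construction is a discrete version of the rotations used in \cite{Alexander,BezdekConnelly}, arranged so that each step is a gradient.

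\begin{theorem}\label{thm:prox}
Let $m\geq3$ and $\lambda_m=\cos^m(\pi/m)$.
\begin{enumerate}[(i)]
\item Every $\lambda_m$-Lipschitz continuous $T:\reals^n\to\reals^n$ has a lifting to $\reals^{2n}$ that is a composition of $m$ proximal operators.
\item If $\lambda>\lambda_m$, then $-\lambda\id$ has no lifting, in any dimension, that is a composition of $m$ firmly nonexpansive operators.
\end{enumerate}
\end{theorem}

\begin{proof}
Claim (i): Let $\phi=\pi/m$, $c=\cos\phi$, $\ell=\lfloor m/2\rfloor$, and $\vartheta=\ell\phi\leq\pi/2$. Write $E_\psi x=(\cos\psi\,x,\sin\psi\,x)$. The projection onto the range of $E_{\psi+\phi}$ maps $E_\psi x$ to $cE_{\psi+\phi}x$. So $\ell$ projections take $Ex$ to $c^\ell E_\vartheta x$.

For a nonexpansive $\hat T$, to be chosen below, define
\[
r_k(x)=c^{\ell+k}\left(\cos(k\phi)\,E_\vartheta x+\sin(k\phi)\,E_{\vartheta-\pi/2}\hat Tx\right),\qquad k=0,\dots,\ell.
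\]
The ranges of $E_\vartheta$ and $E_{\vartheta-\pi/2}$ are orthogonal, so $\langle r_{k-1}(x),r_k(x')\rangle$ is symmetric in $x$ and $x'$. With $d_k=r_k(x)-r_k(x')$, the addition formulas give
\[
\langle d_k,d_{k-1}-d_k\rangle=c^{2(\ell+k)-1}\sin\phi\,\sin(k\phi)\cos(k\phi)\left(\|x-x'\|^2-\|\hat Tx-\hat Tx'\|^2\right)\geq0
\]
for $k=1,\dots,\ell$. By Lemma~\ref{lem:interp}, some proximal operator maps $r_{k-1}(x)$ to $r_k(x)$ for all $x$. After $2\ell$ factors, we have thus reached
\[
r_\ell(x)=c^{2\ell}\left(\cos^2\vartheta\,x+\sin^2\vartheta\,\hat Tx,\ \sin\vartheta\cos\vartheta\,(x-\hat Tx)\right).
\]
If $m$ is even, then $\vartheta=\pi/2$ and we take $\hat T=c^{-m}T$. If $m$ is odd, then $\cos^2\vartheta=(1-c)/2$. We let the last factor be the projection onto the range of $E$ and take
\[
\hat T=\frac{2c^{1-m}T-(1-c)\id}{1+c}.
\]
In both cases $\hat T$ is nonexpansive and the composition maps $Ex$ to $ETx$.

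Claim (ii): Follow two distinct points of the range of $E$ through such a composition, and let $d_k$ be their difference after $k$ factors. Then $d_m=-\lambda d_0$, so no $d_k$ is zero. Let $\phi_k$ be the angle between $d_{k-1}$ and $d_k$. Firm nonexpansiveness gives $\phi_k<\pi/2$ and $\|d_k\|\leq\cos\phi_k\|d_{k-1}\|$. The angles sum to at least $\pi$, and $\log\cos$ is concave and decreasing on $[0,\pi/2)$. Hence $\lambda\leq\prod_k\cos\phi_k\leq\lambda_m$.
\end{proof}

Since $\lambda_m\to1$, Theorems~\ref{thm:prox} and~\ref{thm:lower} give the following.

\begin{corollary}\label{cor:prox}
For $n\geq2$, the proximal operators on $\reals^N$ are universal for $\reals^n$ if and only if $N\geq2n$.
\end{corollary}

\section{The GAP Case}

The factors in generalized alternating projections are relaxed projections onto convex sets. With one more variable, a projection can imitate any proximal operator. For a proper closed convex $g$ and $\mu>0$, let $C_\mu=\{(y,t):g(y)\leq\mu t\}$.

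\begin{proposition}\label{prp:epi}
For every $z$, we have $\Pi_{C_\mu}(z,-\mu)\to(\prox_gz,0)$ as $\mu\to\infty$.
\end{proposition}

\begin{proof}
Let $y=\prox_gz$ and $t=g(y)/\mu$. Since $z-y\in\partial g(y)$, the vector $(z-y,-\mu)$ is normal to $C_\mu$ at $(y,t)$. So $\Pi_{C_\mu}(z,t-\mu)=(y,t)$, and nonexpansiveness gives $\|\Pi_{C_\mu}(z,-\mu)-(y,0)\|\leq2|t|\to0$.
\end{proof}

\begin{remark}
With $g$ from \eqref{eq:g}, this gives $R_{C_\mu}R_{D\times\{0\}}(x,0,\mu)-(Tx,0,\mu)\to0$. So the GAP operators of \cite{GF}, with one subspace and one convex set in $\reals^{2n+1}$, follow any averaged iteration on $\reals^n$ arbitrarily closely for any given number of steps.
\end{remark}

If many factors are allowed, the sets can be as simple as possible.

\begin{theorem}\label{thm:half}
Fix $\alpha\in(0,2]$ and $N\geq2n+1$. The relaxed projections $P_H^\alpha$ onto closed half-spaces $H\subset\reals^N$ are universal for $\reals^n$.
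\end{theorem}

\begin{proof}
It is enough to treat $N=2n+1$. By Theorem~\ref{thm:prox}, the proximal operators on $\reals^{2n}$ are universal for $\reals^n$. Let $V=\reals^{2n}\times\{0\}$. By Proposition~\ref{prp:epi},
\[
\Pi_V\Pi_{C_\mu+(0,\mu)}(z,0)\to(\prox_gz,0).
\]
So the projections onto closed convex sets in $\reals^{2n+1}$ are universal for $\reals^n$. By Lemma~\ref{lem:sweep}, each of them is a limit of compositions of operators $P_H^\alpha$. Remark~\ref{rem:limits} completes the proof.
\end{proof}

For projections, the additional variable is needed, even to approximate a single gradient.

\begin{theorem}\label{thm:proj}
Let $n\geq2$, $N\leq2n$, and $T=R_h$ with $h=\frac14\dist_\Delta$. Then there is an $\epsilon>0$ such that $\err(S,T)\geq\epsilon$ for every finite composition $S$ of projections onto closed convex sets and nonexpansive affine operators on $\reals^N$.
\end{theorem}

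The proof is given in Appendix~\ref{app:proj}.

\begin{corollary}
For $n\geq2$, the projections onto closed convex sets in $\reals^N$ are universal for $\reals^n$ if and only if $N\geq2n+1$.
\end{corollary}

A \emph{nonexpansive ReLU network of width $N$} is a map $A_m\sigma A_{m-1}\cdots\sigma A_0$. Here $\sigma$ takes the positive part of each coordinate, the $A_k$ are affine with spectral norm at most one, and all hidden dimensions are at most $N$.

\begin{corollary}\label{cor:relu}
For $n\geq2$, nonexpansive ReLU networks of width $N$ approximate every nonexpansive $T:\reals^n\to\reals^n$ uniformly on bounded sets if and only if $N\geq2n+1$.
\end{corollary}

\begin{proof}
The activation $\sigma$ is the projection onto an orthant. After padding with zeros, a network of width at most $2n$ is therefore a composition as in Theorem~\ref{thm:proj}.

Conversely, let $H\subset\reals^{2n+1}$ be a closed half-space and let $Z$ be bounded. Choose an affine isometry $A$ that maps $H$ onto $\{z:z_1\geq0\}$ and makes all other coordinates positive on $Z$. Then $\Pi_H=A^{-1}\sigma A$ on $Z$. So, for $S$ a composition of such projections, $E^*SE$ agrees on any given bounded set with a network of width $2n+1$. Now apply Theorem~\ref{thm:half} with $\alpha=1$.
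\end{proof}

\begin{remark}
Without the norm constraints, width $2n$ suffices for all continuous maps \cite{HaninSellke}. The constraints thus strictly increase the least width.

The proof also applies to the activation of \cite{Anil} that sorts the coordinates in pairs. Sorting one pair is the reflection $R_H$ for $H=\{z:z_1\geq z_2\}$, and on a bounded set a shift keeps all other pairs in order. Theorem~\ref{thm:half} with $\alpha=2$ then shows that these networks are universal with width $2n+2$ and weights of spectral norm one.
\end{remark}

\section{Conclusions}

The structure behind the envelope function of \cite{GF} restricts only the dimension. Every nonexpansive operator on $\reals^n$ has it after lifting to $\reals^{2n}$. For $n\geq2$, no number of gradient factors makes up for a single missing variable, and projections need exactly one variable more.

Our lower bounds use compactness and give no explicit value of $\epsilon$. In particular, we do not know whether all sufficiently strong contractions can be approximated by compositions of nonexpansive gradients in some dimension below $2n$. For relaxed projections with $\alpha\neq1$, we have shown only that the threshold is $2n$ or $2n+1$.

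\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Throughout this appendix, Assumption~\ref{ass:test} holds. The dimension $N$ and the operator $K=-K^*$ are arbitrary unless stated otherwise.

Every direction $(x,v)$ parallel to a cell satisfies $\langle x,v\rangle=0$. By \eqref{eq:J}, $\|J_+(x,v)\|=\|J_-(x,v)\|$ for such directions. Since $(J_+,J_-)$ is injective, both $J_+$ and $J_-$ are injective on each cell. So they map each cell onto a polytope with nonempty interior, and $T$ preserves distances on the image of each cell under $J_+$.

We call a map $r:B\to\reals^N$ \emph{intermediate} if
\begin{align}\label{eq:intermediate}
\|Tp-Tp'\|\leq\|r(p)-r(p')\|\leq\|p-p'\|\qquad\text{for all }p,p'\in B.
\end{align}
We first show that intermediate maps have only one degree of freedom on $J_+(\Gamma)$. For $K=0$, this is the rigidity used in \cite{BelkConnelly,CTZ}.

\begin{lemma}\label{lem:rigid}
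Let $r$ be intermediate. Then there are $\tau=\tau(r)\in[0,1]$ and a linear map $L:\reals^{2n}\to\reals^N$ such that $r(J_+\gamma)=r(0)+L\gamma$ for all $\gamma\in\Gamma$, and
\begin{align}\label{eq:gram}
\|L\gamma\|^2=(1-\tau)\|J_+\gamma\|^2+\tau\|J_-\gamma\|^2\qquad\text{for all }\gamma\in\reals^{2n}.
\end{align}
If $N<2n$, then $\tau\in\{0,1\}$.
\end{lemma}

\begin{proof}
By \eqref{eq:intermediate}, $r$ preserves distances on the image of each cell. So $\tilde r=r\circ J_+-r(0)$ is affine on each cell, and its linear part there produces the same inner products as $J_+$.

On the core, this gives $\tilde r(x,0)=Ux$ for a linear map $U$ with $\|Ux\|=\|x+Kx\|$. Flap $i$ meets the core in $\Delta_i\times\{0\}$, so on this flap $\tilde r(x,t\nu_i)=Ux+tw_i$ for some vector $w_i$.

Since $n\geq2$, for any indices $i,k$ there is a $j\notin\{i,k\}$. Corner $j$ contains $(a_j,0)$, $(a_j,\frac14\nu_i)$, and $(a_j,\frac14\nu_k)$. Therefore $\langle w_i,w_k\rangle=\langle\nu_i,\nu_k\rangle$. It follows that $w_i=W\nu_i$ for a linear isometry $W$. Let $L(x,v)=Ux+Wv$. Then $\tilde r=L$ on the core and the flaps. These contain the vertices of the corners, so $\tilde r=L$ on all of $\Gamma$.

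Comparing inner products on flap $i$ gives
\[
\langle Ux,W\nu_i\rangle=\langle x+Kx,\nu_i\rangle\qquad\text{for all }x\perp\nu_i.
\]
So every $\nu_i$ is an eigenvector of $U^*W-(\id-K)$. By Lemma~\ref{lem:scalar}, this operator equals $-2\tau\id$ for some $\tau\in\reals$. Hence
\[
\|L(x,v)\|^2=\|x+Kx\|^2+\|v\|^2+2\langle x+Kx,v\rangle-4\tau\langle x,v\rangle=\|J_+(x,v)\|^2-4\tau\langle x,v\rangle,
\]
which is \eqref{eq:gram} by \eqref{eq:J}. Applying \eqref{eq:intermediate} to $p=J_+(\nu_0,\frac14\nu_0)$ and $p'=0$ gives $\tau\in[0,1]$. If $0<\tau<1$, then \eqref{eq:gram} shows that $L$ is injective, so $N\geq2n$.
\end{proof}

The next lemma is where the twist $K$ is needed.

\begin{lemma}\label{lem:nograd}
Let $K\neq0$ and let $M$ be a linear operator on $\reals^n$. If $MT$ agrees on $J_+(\Gamma)$ with a gradient, then $M=0$.
\end{lemma}

\begin{proof}
The gradient is affine on the image of each cell, so its linear part there is self-adjoint. That is,
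\[
\langle MJ_-\gamma,J_+\gamma'\rangle=\langle MJ_-\gamma',J_+\gamma\rangle
\]
whenever $\gamma$ and $\gamma'$ are parallel to the same cell. For a corner, $\gamma=(0,v)$ and $\gamma'=(0,v')$ give $M=M^*$. For flap $i$, take $\gamma=(x,0)$ with $x\perp\nu_i$ and $\gamma'=(0,\nu_i)$. This gives $\langle x-Kx,M\nu_i\rangle=-\langle M\nu_i,x+Kx\rangle$, that is, $\langle x,M\nu_i\rangle=0$. By Lemma~\ref{lem:scalar}, $M=\mu\id$. For the core, $\gamma=(x,0)$ and $\gamma'=(x',0)$ now give $4\mu\langle x,Kx'\rangle=0$ for all $x,x'$. So $\mu=0$.
\end{proof}

We now extract one decisive factor from a long composition. Let
\[
p_0=J_+(\nu_0,0),\qquad p_\pm=p_0\pm\tfrac18\nu_0.
\]

\begin{lemma}\label{lem:factor}
Let $S^{(l)}$ be finite compositions of nonexpansive operators on $\reals^N$ with $\err(S^{(l)},T)\to0$. Along a subsequence, there is a factor $G_l$ of $S^{(l)}$ with the following properties, where $r_l$ is the composition of $E$ and the factors applied before $G_l$.
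\begin{enumerate}[(i)]
\item $G_l$ is not affine, and it moves at least one of the points $r_l(p_-)$, $r_l(p_0)$, $r_l(p_+)$.
\item The maps $r_l-r_l(0)$ and $G_l(\cdot+r_l(0))-G_l(r_l(0))$ converge locally uniformly to maps $r$ and $G$. Both $r$ and $Gr$ are intermediate, and $\tau(r)\leq\frac12\leq\tau(Gr)$.
\item If $G$ is firmly nonexpansive, then $\tau(r)=\tau(Gr)=\frac12$.
\end{enumerate}
\end{lemma}

\begin{proof}
For any map $r$ defined on $B$, let
\begin{align*}
\beta(r)&=\|r(p_+)-2r(p_0)+r(p_-)\|^2\\
&=2\|r(p_+)-r(p_0)\|^2+2\|r(p_0)-r(p_-)\|^2-\|r(p_+)-r(p_-)\|^2.
\end{align*}
Let $u=(\id+K)^{-1}\nu_0$, so that $\langle u,\nu_0\rangle=\|u\|^2\in(0,1]$. Then $\nu_0-\frac18u\in\Delta$, and
\[
p_-=J_+(\nu_0-\tfrac18u,0),\qquad p_+=J_+(\nu_0,\tfrac18\nu_0).
\]
So $p_-$ and $p_0$ lie in the image of the core, and $p_0$ and $p_+$ lie in the image of flap $0$. By \eqref{eq:J},
\[
\beta(T)=\|p_+-p_-\|^2-\|Tp_+-Tp_-\|^2=\tfrac1{16}\langle u,\nu_0\rangle>0.
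\]
The second formula for $\beta$ is linear in the squared distances, and $\beta(E)=0$. Therefore $\beta(S^{(l)}E)\to\beta(T)$, and \eqref{eq:gram} gives $\beta(r)=\tau(r)\beta(T)$ for every intermediate $r$.

For large $l$, let $G_l$ be the first factor after which $\beta$ is at least $\frac12\beta(T)$. Then
\begin{align}\label{eq:cross}
\beta(r_l)<\tfrac12\beta(T)\leq\beta(G_lr_l).
\end{align}
By the first formula for $\beta$, a nonexpansive affine operator cannot increase $\beta$. Neither can an operator that fixes the three points. This proves (i).

The maps in (ii) are nonexpansive and vanish at the origin, so they converge along a subsequence by the Arzel\`a-Ascoli theorem. For $p,p'\in B$,
\[
\|S^{(l)}Ep-S^{(l)}Ep'\|\leq\|G_lr_l(p)-G_lr_l(p')\|\leq\|r_l(p)-r_l(p')\|\leq\|p-p'\|.
\]
In the limit, $r$ and $Gr$ satisfy \eqref{eq:intermediate}. The inequalities for $\tau$ follow from \eqref{eq:cross}.

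If $G$ is firmly nonexpansive and $\|Gz-Gz'\|=\|z-z'\|$, then $Gz-Gz'=z-z'$. So the linear maps that Lemma~\ref{lem:rigid} assigns to $r$ and $Gr$ agree on all directions parallel to a cell. These directions span $\reals^{2n}$. Hence $\tau(r)=\tau(Gr)$, which proves (iii).
\end{proof}

We can now prove Theorem~\ref{thm:lower}. If it fails, there are admissible compositions $S^{(l)}$ with $\err(S^{(l)},T)\to0$. Apply Lemma~\ref{lem:factor}. By (i), infinitely many $G_l$ are firmly nonexpansive or infinitely many are gradients. So $G$ is firmly nonexpansive or a gradient. Since $N<2n$, Lemma~\ref{lem:rigid} and (ii) give $\tau(r)=0$ and $\tau(Gr)=1$. By (iii), $G$ is not firmly nonexpansive, so $G=\nabla f$ for some $f$.

We have $r(0)=Gr(0)=0$. By \eqref{eq:gram}, there are linear isometries $U,U':\reals^n\to\reals^N$ such that
\[
r(p)=Up,\qquad Gr(p)=U'Tp\qquad\text{for all }p\in J_+(\Gamma).
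\]
The gradient of $f\circ U$ is $U^*GU$, which agrees with $U^*U'T$ on $J_+(\Gamma)$. Lemma~\ref{lem:nograd} gives $U^*U'=0$. So $\reals^N$ contains two orthogonal subspaces of dimension $n$, which contradicts $N<2n$. \qed

\section{Proof of Theorem~\ref{thm:proj}}\label{app:proj}

By Remark~\ref{rem:examples}, $T$ satisfies Assumption~\ref{ass:test} with $K=0$. Further, $\Pi_\Delta(2\nu_0)=\nu_0$, so $\nabla h(2\nu_0)=\frac14\nu_0$ and
\begin{align}\label{eq:outer}
T(\tfrac94\nu_0)=\tfrac74\nu_0.
\end{align}
Suppose that the theorem fails, and apply Lemma~\ref{lem:factor}. By (i), every $G_l$ is a projection. By (iii), the intermediate map $r'=Gr$ has $\tau(r')=\frac12$. For this map, \eqref{eq:gram} reads $\|L(x,v)\|^2=\|x\|^2+\|v\|^2$. So $N=2n$ and, in suitable orthonormal coordinates,
\[
r'(x+v)=(x,v)\qquad\text{for all }(x,v)\in\Gamma.
\]

Along a subsequence, $G_l$ moves $r_l(\bar p)$ for one fixed $\bar p\in\{p_-,p_0,p_+\}$. Let $\xi_l$ be the unit vector in the direction $r_l(\bar p)-G_lr_l(\bar p)$. Since $G_l$ is a projection onto a convex set,
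\[
\langle\xi_l,G_lr_l(p)-G_lr_l(\bar p)\rangle\leq0\qquad\text{for all }p\in B.
\]
Passing to a further subsequence, we get a unit vector $\xi=(\xi',\xi'')$ such that $\langle\xi,\cdot\rangle$ attains its maximum over $r'(B)$ at $r'(\bar p)$. We show that this forces $\xi=0$.

The point $r'(\bar p)$ is $(\frac78\nu_0,0)$, $(\nu_0,0)$, or $(\nu_0,\frac18\nu_0)$. The first and the last are relative interior points of segments in $\Gamma$ that end at $(\nu_0,0)$. So in all cases the maximum is attained at $(\nu_0,0)$. This is the centroid of $\Delta_0\times\{0\}$, so $\langle\xi,\cdot\rangle$ is constant on that set. Hence $\xi'=\kappa\nu_0$, where $\kappa$ is the maximum value.

For each $i$, choose $j\notin\{0,i\}$. The point $(a_j,\frac14\nu_i)$ belongs to $\Gamma$ and $\langle\xi',a_j\rangle=\kappa$, so $\langle\xi'',\nu_i\rangle\leq0$. The $\nu_i$ sum to zero and span $\reals^n$, so $\xi''=0$. Since $(0,0)\in\Gamma$, we also have $\kappa\geq0$.

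Finally, let $z=r'(\frac94\nu_0)$. By \eqref{eq:intermediate} and \eqref{eq:outer}, $\|z\|\geq\frac74$ and $\|z-(\nu_0,0)\|\leq\frac54$. Therefore
\[
2\langle z,(\nu_0,0)\rangle=1+\|z\|^2-\|z-(\nu_0,0)\|^2\geq\tfrac52.
\]
This gives $\kappa\geq\langle\xi,z\rangle\geq\frac54\kappa$. So $\kappa=0$ and $\xi=0$, a contradiction. \qed

\section{Technical Lemmas}\label{app:lemmas}

\begin{lemma}\label{lem:interp}
Let $(z_i,y_i)_{i\in I}$ be a nonempty family in $\reals^N\times\reals^N$ such that
\[
\langle z_i,y_j\rangle=\langle z_j,y_i\rangle,\qquad\langle y_i-y_j,z_i-z_j\rangle\geq\|y_i-y_j\|^2
\]
for all $i,j$. Let $v_i=z_i-y_i$. Then $g(y)=\sup_i\{\langle v_i,y\rangle-\frac12\langle v_i,y_i\rangle\}$ is proper closed and convex, and $\prox_gz_i=y_i$ for all $i$.
\end{lemma}

\begin{proof}
The first hypothesis gives $\langle v_i,y_j\rangle=\langle v_j,y_i\rangle$. At $y=y_j$, term $j$ of the supremum therefore exceeds term $i$ by
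\[
\tfrac12\langle v_j,y_j\rangle-\langle v_i,y_j\rangle+\tfrac12\langle v_i,y_i\rangle=\tfrac12\langle v_i-v_j,y_i-y_j\rangle\geq0.
\]
So $g$ is a supremum of affine functions, it is finite at $y_j$, and $v_j\in\partial g(y_j)$.
\end{proof}

\begin{lemma}\label{lem:scalar}
If each of $\nu_0,\dots,\nu_n$ is an eigenvector of a linear operator $M$ on $\reals^n$, then $M$ is a multiple of $\id$.
\end{lemma}

\begin{proof}
If $M\nu_i=\mu_i\nu_i$, then $\sum_i\mu_i\nu_i=0$. Up to scaling, $\sum_i\nu_i=0$ is the only linear relation among the $\nu_i$. So all $\mu_i$ are equal.
\end{proof}

The last proof is an inexact version of Moreau's catching-up scheme \cite{Moreau}, with each step computed by the relaxation method \cite{Agmon,Motzkin}.

\begin{lemma}\label{lem:sweep}
Let $C\subseteq\reals^N$ be nonempty closed and convex, and let $\alpha\in(0,2]$. Then $\Pi_C$ is a pointwise limit of finite compositions of operators $P_H^\alpha$, where the sets $H$ are closed half-spaces.
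\end{lemma}

\begin{proof}
We first show the following. Let $C'$ be a closed convex set that contains a ball with center $c$ and radius $\varrho>0$, and let $\eta>0$. Then any finite set can be moved to within distance $\eta$ of $C'$ by a composition of operators $P_H^\alpha$ with $H\supseteq C'$.

Suppose that a current point $z$ has distance $d>\eta$ from $C'$. Let $\xi=(z-\Pi_{C'}z)/d$ and $H=\{y:\langle\xi,y-\Pi_{C'}z\rangle\leq0\}$. Then $\langle\xi,z-c\rangle\geq d+\varrho$, so
\[
\|P_H^\alpha z-c\|^2\leq\|z-c\|^2-2\alpha d(d+\varrho)+\alpha^2d^2\leq\|z-c\|^2-2\alpha\eta\varrho.
\]
No point moves away from $c$ under $P_H^\alpha$. So the sum of the squared distances to $c$ drops by a fixed amount in each such step, and the procedure terminates.

By Remark~\ref{rem:limits}, it is enough to approximate $\Pi_C$ on a finite set $Z$. Choose $R>\max_{z\in Z}\dist_C(z)$ and an integer $m\geq2$. Let $\eta=R/m$ and
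\[
C_k=\{y:\dist_C(y)\leq R-k\eta\},\qquad k=0,\dots,m-1.
\]
For $k=1,\dots,m-1$, use the first part to choose a composition $\Theta_k$ that moves the current image of $Z$ to within distance $\eta$ of $C_k$. Each $\Theta_k$ is nonexpansive and fixes every point of $C_k$.

Fix $z\in Z$. Let $z_0=z$, $z_k=\Theta_kz_{k-1}$, and $y_k=\Pi_{C_k}z$. The point $y_k$ lies on the segment from $\Pi_Cz$ to $z$, at distance $\min(\dist_C(z),R-k\eta)$ from $\Pi_Cz$. So $y_0=z$, and $y_{k-1}-y_k$ is a normal to $C_k$ at $y_k$ of length at most $\eta$. Since $\dist_{C_k}(z_{k-1})\leq2\eta$, it follows that $\langle z_{k-1}-y_k,y_{k-1}-y_k\rangle\leq2\eta^2$. Therefore
\begin{align*}
\|z_k-y_k\|^2&\leq\|z_{k-1}-y_k\|^2\\
&=\|z_{k-1}-y_{k-1}\|^2+2\langle z_{k-1}-y_k,y_{k-1}-y_k\rangle-\|y_{k-1}-y_k\|^2\\
&\leq\|z_{k-1}-y_{k-1}\|^2+4\eta^2.
\end{align*}
Summing over $k$ and using $\|y_{m-1}-\Pi_Cz\|\leq\eta$ gives
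\[
\|z_{m-1}-\Pi_Cz\|\leq\frac{2R}{\sqrt m}+\frac Rm,
\]
which tends to zero as $m\to\infty$.
\end{proof}

\end{document}
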